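\documentclass[amsmath,amssymb,onecolumn,notitlepage,aps,pra,10pt]{revtex4-2}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,mathtools,bm}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\CHSH}{\mathsf{CHSH}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\av}[1]{\langle #1\rangle}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}{Corollary}[thm]

\begin{document}

\title{Optimal Bounds on Measurement Dependence in Causal Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When a Bell test is placed inside a network of independent sources, an auxiliary outcome $R$ limits how much the settings can depend on the measured source. Chaves \emph{et al.} used this to bound the CHSH value in terms of the entropy of the settings given $R$. Here we find the exact trade-off. For uniform settings, every classical model obeys $\CHSH\le 2+2H(X,Y|R)$, and equality can be reached at every CHSH value between $2$ and $4$. This is a case of a bound valid for any Bell inequality and any number of parties, which is also exact for the CGLMP and Mermin inequalities. Two further inequalities lower the visibility needed to certify the Fritz distribution from $0.922$ to $0.879$ for noisy sources, and from $0.906$ to $0.848$ for global noise. Finally, we prove that every cyclic network without inputs supports quantum nonclassicality at arbitrarily low visibility of all its sources, whatever the noise, if the dimension is large enough.
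\end{abstract}

\maketitle

\section{Introduction}

Bell's theorem~\cite{bell} assumes that the measurement settings are independent of the source being measured. A small failure of this assumption lets a classical model imitate quantum correlations~\cite{hall,barrettgisin}. For the maximal quantum violation of the Clauser-Horne-Shimony-Holt (CHSH) inequality~\cite{chsh}, a mutual information of $0.046$ bits is enough, or $0.080$ bits if the settings are independent given the source~\cite{hallbranciard}.

Networks make it possible to test the assumption, provided that the sources are independent. Fritz~\cite{fritz} observed that if a third party with no access to the source can announce the settings $X$ and $Y$, then the source cannot have influenced them. Chaves \emph{et al.}~\cite{chaves} made the argument quantitative. They bounded the measurement dependence by an entropic function $\Theta$ of the settings and of the third party's outcome $R$, and obtained Bell inequalities whose classical bound grows with $\Theta$. Such entropic inequalities, and others suited to Fritz's construction, have since been tested experimentally~\cite{polino,meskine}.

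The inequalities of Ref.~\cite{chaves} tolerate little noise. With three noisy sources they detect the Fritz distribution only above a visibility of $0.994$. The same paper announces, without a derivation, that the inflation technique~\cite{inflation} reaches $0.907$. For the Fritz distribution mixed with uniform noise, Fraser and Wolfe~\cite{fraser} had obtained $0.915$ by inflation. Most recently, Moreno \emph{et al.}~\cite{moreno} replaced the entropies by linear programs and reached $0.922$ and $0.906$ for these two noise models, respectively. Both Refs.~\cite{chaves} and~\cite{moreno} compare an upper and a lower bound on a distance between $p(x,y,\lambda)$ and $p(x,y)p(\lambda)$. The two bounds need not be attained by the same model, so even tight bounds can combine into a loose inequality.

Our first aim is to find the optimal form of the inequalities of Ref.~\cite{chaves}. In place of a distance we use the fraction of rounds in which the settings are not free, and we bound it by running the experiment on two copies of the source. For uniform settings the result is
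\begin{equation}
\CHSH\le 2+2\Theta ,
\end{equation}
and classical models attain it for every $\Theta\in[0,1]$. The entropy needed to imitate the maximal quantum violation is therefore exactly $\sqrt2-1\approx0.414$ bits, about nine times the bound of Ref.~\cite{chaves}. The proof covers arbitrary Bell inequalities and any number of parties.

Our second aim is robustness to noise. We improve the visibilities quoted above, as well as the tripartite ones of Ref.~\cite{moreno} (see Table~\ref{tab}). We then show that there is no positive critical visibility at all once the dimension is allowed to grow. Earlier robust proofs for the triangle without inputs treat particular kinds of noise, such as up to about $80\%$ dephasing or a small amount of white noise~\cite{boreiri}, or photon loss~\cite{krivachy}. The result of \v{S}upi\'c \emph{et al.}~\cite{supic} is of a different type: it allows almost arbitrary correlations between the sources, but assumes that $R$ reproduces the settings perfectly.

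Section~\ref{sec:model} describes the causal model and our measure of dependence, and Sec.~\ref{sec:entropy} gives the one entropic fact that we need. Section~\ref{sec:main} proves the main theorem and its optimality, and treats the Fritz distribution and multipartite tests. Section~\ref{sec:networks} deals with low visibilities in cyclic networks. Open questions are collected in Sec.~\ref{sec:discussion}.

\section{Freedom of choice in a network}\label{sec:model}

\subsection{The causal model}

We use the causal structure of Ref.~\cite{chaves}. Each of $n$ parties produces a setting $X_i$ and an outcome $A_i$ from a common source $\Lambda$ and a source $U_i$ of its own. An auxiliary party produces $R$ from $\bm U=(U_1,\dots,U_n)$. All sources are independent. A distribution is \emph{classical} if it can be written as
\begin{equation}\label{eq:model}
p(\bm a,\bm x,r)=\sum_{\lambda,\bm u}p(\lambda)\,p(r|\bm u)\prod_{i=1}^n p(u_i)\,p(a_i,x_i|u_i,\lambda).
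\end{equation}
The observed variables take finitely many values. The sources are unrestricted, with sums read as integrals if necessary. For $n=2$ we write $A,X,U_x$ and $B,Y,U_y$. Equation~\eqref{eq:model} is then the general classical model of the triangle network with outputs $(A,X)$, $(B,Y)$ and $R$.

Three consequences of Eq.~\eqref{eq:model} will be used repeatedly. The variable $R$ is independent of $\Lambda$. It is also independent of $(\bm A,\bm X)$ given $\bm U$. Finally,
\begin{equation}\label{eq:factor}
p(\bm a,\bm x|\lambda)=\prod_i p(x_i|\lambda)\,p(a_i|x_i,\lambda),
\end{equation}
where $p(a_i|x_i,\lambda)$ is chosen arbitrarily if $p(x_i|\lambda)=0$.

We say that the settings are \emph{independent} if $p(\bm x)=\prod_ip(x_i)$, and \emph{uniform} if $p(\bm x)$ is constant. Both are properties of the observed data, and both allow the settings to be completely determined by $\Lambda$. Values that never occur are discarded, and we put
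\begin{equation}
\mu\coloneqq\min_{i,x_i}p(x_i)>0 .
\end{equation}

The central inequality of Ref.~\cite{chaves} reads
\begin{equation}\label{eq:old}
2-h\!\left(\frac{4-\CHSH}{8}\right)-\frac{4+\CHSH}{8}\log_23\le\Theta .
\end{equation}
Here $h$ is the binary entropy, and $\CHSH=\av{A_0B_0}+\av{A_0B_1}+\av{A_1B_0}-\av{A_1B_1}$, where subscripts inside a correlator denote settings and the outcomes are $\pm1$. The left side of Eq.~\eqref{eq:old} comes from Ref.~\cite{hallbranciard}, where it is derived for uniform settings. Some such condition is necessary, because biased settings make the simulation cheaper~\cite[Sec.~IV]{hallbranciard}. With $J=I(X:Y)-I(X:Y|R)$, the identity $I(X:R)+I(Y:R)=I(X,Y:R)+J$ turns the definition of $\Theta$ in Ref.~\cite{chaves} into
\begin{equation}
\Theta=H(X,Y|R)+\min\{0,\;-2J,\;H(R|X,Y)-4J\}.
\end{equation}
Independent settings have $J\le0$, so for them $\Theta=H(X,Y|R)$.

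\subsection{The dependent fraction}

For a classical model define
\begin{equation}\label{eq:D}
c_i(\lambda)\coloneqq\min_{x_i}\frac{p(x_i|\lambda)}{p(x_i)}\in[0,1],
\qquad
\D\coloneqq1-\E\prod_{i=1}^nc_i(\Lambda).
\end{equation}
Given $\lambda$, party $i$ behaves as if it drew its setting from $p(x_i)$ with probability $c_i(\lambda)$. Thus $\D$ is the fraction of rounds in which some party does not do so, and we call it the \emph{dependent fraction}.

Let $I=\sum_{\bm a,\bm x}\alpha_{\bm a,\bm x}\,p(\bm a|\bm x)$ be a Bell expression. Write $L$ for its maximum over local behaviours and $L_*=\sum_{\bm x}\max_{\bm a}\alpha_{\bm a,\bm x}$ for its algebraic maximum.

\begin{lemma}\label{lem:bell}
Every classical model with independent settings satisfies $I\le L+(L_*-L)\,\D$.
\end{lemma}
\begin{proof}
Insert $p(x_i|\lambda)\ge c_i(\lambda)p(x_i)$ in Eq.~\eqref{eq:factor}, average over $\lambda$ and divide by $p(\bm x)=\prod_ip(x_i)$. This gives
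\begin{equation}\label{eq:localpart}
p(\bm a|\bm x)\ge\E\prod_ic_i(\Lambda)\,p(a_i|x_i,\Lambda).
\end{equation}
The right side is $1-\D$ times a local behaviour. The difference of the two sides is nonnegative and sums to $\D$ for each $\bm x$. Hence $I\le(1-\D)L+\D L_*$.
\end{proof}

This step is a familiar one. It is a decomposition of the Elitzur-Popescu-Rohrlich type~\cite{epr2}, whose relation to the fraction of freely chosen settings is studied in Ref.~\cite{blasiak}. For CHSH it is Eq.~(34) of Ref.~\cite{hallbranciard}. Our contribution lies in the upper bounds on $\D$.

\section{Entropy and collision probability}\label{sec:entropy}

We reach the entropy through the observable quantity
\begin{equation}
G(\bm X|R)\coloneqq1-\sum_rp(r)\sum_{\bm x}p(\bm x|r)^2 ,
\end{equation}
the probability that two independent samples of the settings differ when drawn at the same value of $R$. The following relation is known~\cite{harremoes}, and we include a proof for completeness. All entropies are in bits.

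\begin{lemma}\label{lem:gini}
$2G(\bm X|R)\le H(\bm X|R)$.
\end{lemma}
\begin{proof}
It suffices to show that $H(q)\ge2(1-\sum_jq_j^2)$ for every finite distribution $q$. In the expansion
\[
h\!\left(\frac{1+y}{2}\right)=1-\sum_{k\ge1}\frac{y^{2k}}{2k(2k-1)\ln2},\qquad |y|\le 1,
\]
the coefficients under the sum are positive and add up to one. The right side is therefore at least $1-y^2$, that is, $h(s)\ge4s(1-s)$. Now build $q$ from a point mass by repeatedly splitting an atom of mass $w$ into masses $ws$ and $w(1-s)$. Each step raises $H$ by $w\,h(s)$, and raises $2(1-\sum_jq_j^2)$ by $4w^2s(1-s)\le w\,h(s)$.
\end{proof}

\section{The optimal bound on measurement dependence}\label{sec:main}

Suppose that we resample $\Lambda$ while keeping $\bm U$ fixed. If $R$ predicts the settings well, they will rarely change. If the dependent fraction is large, they must change often. The next lemma compares these two statements. Copying a source is the basic operation of the inflation technique~\cite{inflation}; here we analyse the copied model conditionally on both copies.

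\begin{lemma}\label{lem:main}
Every classical model with independent settings satisfies $\mu\,\D\le G(\bm X|R)$.
\end{lemma}
\begin{proof}
Let $\Lambda'$ be an independent copy of $\Lambda$. Generate $\bm X$ from $(\bm U,\Lambda)$ and $\bm X'$ from $(\bm U,\Lambda')$, using independent local randomness. Given $\bm U$, the two are independent and identically distributed. Since $p(\bm x|r)=\sum_{\bm u}p(\bm u|r)p(\bm x|\bm u)$, convexity of the square gives
\begin{equation}\label{eq:lower}
\Pr(\bm X=\bm X')=\E\sum_{\bm x}p(\bm x|\bm U)^2\ge1-G(\bm X|R).
\end{equation}

For an upper bound, fix $\lambda$. Let $z_i$ attain the minimum that defines $c_i=c_i(\lambda)$, and put $\pi_i=\Pr(X_i=z_i)\ge\mu$. Then $\Pr(X_i=z_i|\lambda)=c_i\pi_i$. The event $X_i'=z_i\ne X_i$ implies $X_i\ne X'_i$, so for every $\lambda'$,
\begin{equation}\label{eq:single}
\Pr(X_i=X_i'|\lambda,\lambda')\le1+c_i\pi_i-\Pr(X_i'=z_i|\lambda').
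\end{equation}
Given $\lambda$ and $\lambda'$, the pairs $(X_i,X_i')$ are mutually independent, because the $U_i$ are. Multiplying Eq.~\eqref{eq:single} over $i$ therefore yields
\begin{equation}\label{eq:phi}
\Pr(\bm X=\bm X'|\lambda,\lambda')\le\E[\varphi_\lambda(\bm X')|\lambda'],
\qquad
\varphi_\lambda(\bm x')\coloneqq\prod_i\bigl(1+c_i\pi_i-\delta_{x_i',z_i}\bigr).
\end{equation}
We now average over $\lambda'$, on which the function $\varphi_\lambda$ does not depend. The variable $\bm X'$ then has the observed distribution of the settings, which is a product. Hence
\begin{equation}\label{eq:average}
\Pr(\bm X=\bm X'|\lambda)\le\E\,\varphi_\lambda(\bm X')=\prod_i\bigl(1-\pi_i(1-c_i)\bigr)\le f(\mu),
\end{equation}
where $f(s)\coloneqq\prod_i(1-s(1-c_i))$. Every term in the product-rule expansion of $f''$ is nonnegative on $[0,1]$. Thus $f$ is convex there, and
\[
f(\mu)\le(1-\mu)f(0)+\mu f(1)=1-\mu\Bigl(1-\prod_ic_i\Bigr).
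\]
Averaging over $\lambda$ gives $\Pr(\bm X=\bm X')\le1-\mu\D$. Comparison with Eq.~\eqref{eq:lower} completes the proof.
\end{proof}

Lemmas~\ref{lem:bell}, \ref{lem:gini} and~\ref{lem:main} together give our main result.

\begin{thm}\label{thm:main}
For any number of parties and any Bell expression $I$, every classical distribution with independent settings satisfies
\begin{equation}\label{eq:main}
I\;\le\;L+\frac{L_*-L}{\mu}\,G(\bm X|R)\;\le\;L+\frac{L_*-L}{2\mu}\,H(\bm X|R).
\end{equation}
\end{thm}

The allowed violation is linear in the entropy, whereas the inequalities of Ref.~\cite{chaves} allow a violation of the order of its square root. For uniform binary settings $2\mu=1$, however many parties there are.

Experimental settings are never exactly independent, but the bound is stable. Suppose that $p(\bm x)>0$ for all $\bm x$. Let $\Delta=\frac12\sum_{\bm x}|p(\bm x)-\prod_ip(x_i)|$ and $\kappa=\min_{\bm x}\prod_ip(x_i)/p(\bm x)\le1$. Since $0\le\varphi_\lambda\le2^n$, the equality in Eq.~\eqref{eq:average} holds up to an error $2^n\Delta$. Equation~\eqref{eq:localpart} holds with an extra factor $\kappa$ on its right side. Hence Eq.~\eqref{eq:main} remains true if $(L_*-L)(1-\kappa+2^n\Delta/\mu)$ is added to both upper bounds.

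We next show that Theorem~\ref{thm:main} is exact for both bipartite inequalities considered in Ref.~\cite{chaves}. The second of these is the CGLMP inequality~\cite{cglmp} with outcomes modulo $d$,
\begin{equation}
I_d=\av{g(A_0-B_0)}+\av{g(B_1-A_0)}+\av{g(B_0-A_1-1)}+\av{g(A_1-B_1)}\le2,
\end{equation}
where $g(k)=1-2(k\bmod d)/(d-1)$.

\begin{prop}\label{prop:tight}
Every classical distribution with uniform binary settings satisfies
\begin{equation}\label{eq:tight}
\CHSH\le2+2\Theta,\qquad I_d\le2+2\Theta\quad(d\ge2).
\end{equation}
For each of these expressions and each $t\in[0,1]$, some classical distribution with uniform settings has $\Theta=t$ and attains the bound.
\end{prop}
\begin{proof}
The inequalities follow from Theorem~\ref{thm:main} with $L=2$, $L_*=4$ and $\mu=1/2$.

For each $s\in\{0,1\}$ there is a deterministic local strategy in which the two terms with $x=s$ add up to $2$ and the other two terms add up to $0$. For CHSH, take all outcomes equal to $+1$ if $s=0$, and change $B_1$ to $-1$ if $s=1$. For $I_d$, take all outcomes equal to $0$ if $s=0$, and change $B_0$ to $1$ if $s=1$.

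Let $\Lambda=s$ be a fair bit that selects the strategy. Let $U_y$ be a fair bit and $Y=U_y$. Let $U_x$ consist of a fair bit and an independent flag, raised with probability $t$. Alice sets $X=s$ if the flag is raised, and otherwise copies the fair bit. Finally let $R=(U_x,U_y)$.

The settings are uniform. Given $R$, they contain one bit of entropy if the flag is raised and none otherwise, so $\Theta=t$. Moreover $p(s|x,y)=(1+t)/2$ when $s=x$. Each value of $s$ thus contributes $1+t$ to the Bell expression, for a total of $2+2t$.
\end{proof}

Consequently no bound on $\CHSH$ or $I_d$ in terms of $\Theta$ can improve on Eq.~\eqref{eq:tight} below the algebraic maximum. A classical model reaches $\CHSH=2\sqrt2$ with $\Theta=\sqrt2-1$, and with nothing less.

\subsection{Example: noisy Fritz distributions}

In Fritz's construction~\cite{fritz}, $A,B,X,Y$ are bits and $R=(R_1,R_2)$ is a copy of $(X,Y)$. We consider the two noise models of Ref.~\cite{moreno}. Put
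\begin{equation}\label{eq:errors}
E_1=X\oplus R_1,\qquad E_2=Y\oplus R_2,\qquad K=A\oplus B\oplus XY .
\end{equation}
With \emph{noisy sources}, each source emits a Bell pair mixed with white noise, $v|\Phi\rangle\langle\Phi|+(1-v)\openone/4$. The resulting distribution $p_v$ is described by the independence of the six bits $R_1,R_2,A,E_1,E_2,K$, of which the first three are fair and
\begin{equation}\label{eq:pv}
\Pr(E_1=1)=\Pr(E_2=1)=\frac{1-v}{2},\qquad \Pr(K=1)=\frac12-\frac{v}{2\sqrt2}.
\end{equation}
With \emph{global noise} the distribution is $\tilde p_v=v\,p_1+(1-v)/64$. In both models the settings are uniform, $\CHSH=2\sqrt2\,v$, and each $R_i$ is wrong with probability $(1-v)/2$.

For $p_v$ we have $\Theta=2h((1-v)/2)$, so Proposition~\ref{prop:tight} lowers the entropic threshold from $0.994$ to just below $0.95$. Since that proposition is optimal, further progress needs more information than $\Theta$ and $\CHSH$. We use the error rates of the individual guesses.

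\begin{lemma}\label{lem:guess}
Let $R=(R_1,\dots,R_n)$, where each $R_i$ has the same distribution as $X_i$, and put $\varepsilon_i=\Pr(X_i\ne R_i)$. Every classical model satisfies $\mu\,\D\le\sum_i\varepsilon_i$.
\end{lemma}
\begin{proof}
Fix $\lambda$ and take $z_i$ and $\pi_i$ as in the proof of Lemma~\ref{lem:main}. Since $R$ is independent of $\Lambda$,
\[
\mu(1-c_i)\le\pi_i-c_i\pi_i=\Pr(R_i=z_i|\lambda)-\Pr(X_i=z_i|\lambda)\le\Pr(X_i\ne R_i|\lambda).
\]
Now use $1-\prod_ic_i\le\sum_i(1-c_i)$ and average over $\lambda$.
\end{proof}

Lemma~\ref{lem:guess} counts a round twice when both guesses are wrong. The next lemma, proved in Appendix~\ref{app:parity}, shows that for symmetric data such rounds are of no use to a classical model, to first order in the error rates. For a bit $Z$ we write $\hat Z=(-1)^Z$.

\begin{lemma}\label{lem:parity}
Let $n=2$, and let $X$, $Y$, $R_1$ and $R_2$ each be a fair bit. Put
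\[
T=\hat R_1\hat R_2,\qquad \theta=\av{T\hat X\hat Y}-|\av{T\hat X}|-|\av{T\hat Y}|-|\av{T}| .
\]
Every classical model satisfies $\D\le1-\theta+8\varepsilon_1\varepsilon_2$.
\end{lemma}

\begin{prop}\label{prop:fritz}
Every classical distribution with uniform binary settings and fair bits $R_1,R_2$ satisfies
\begin{align}
\CHSH&\le2+4(\varepsilon_1+\varepsilon_2),\label{eq:guess}\\
\CHSH&\le4-2\theta+16\,\varepsilon_1\varepsilon_2 .\label{eq:parity}
\end{align}
In particular, $p_v$ is nonclassical for $v>3/(2+\sqrt2)\approx0.8787$, and $\tilde p_v$ is nonclassical for $v\ge0.848$.
\end{prop}
\begin{proof}
Combine Lemma~\ref{lem:bell} with Lemmas~\ref{lem:guess} and~\ref{lem:parity}. For $p_v$, Eq.~\eqref{eq:guess} reads $2\sqrt2\,v\le6-4v$. For $\tilde p_v$ we have $\av{T\hat X\hat Y}=v$, and the other three correlators in $\theta$ vanish. Equation~\eqref{eq:parity} then reads $2\sqrt2\,v\le4-2v+4(1-v)^2$. This fails at $v=0.848$, where the left side exceeds $2.398$ and the right side is below $2.397$. On $[0,1]$ the left side increases and the right side decreases.
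\end{proof}

For noisy sources there is limited room left for any method. The following model, constructed in Appendix~\ref{app:model}, works well beyond the visibility $1/\sqrt2$ at which the CHSH inequality begins to be violated.

\begin{prop}\label{prop:model}
The distribution $p_v$ is classical whenever $v+v^3\le\sqrt2$, and in particular for $v\le0.834$.
\end{prop}

\begin{table}[t]
\caption{\textbf{Visibilities above which nonclassicality is certified.} For the first row, Ref.~\cite{chaves} also announces the value $0.907$ without a derivation.}\label{tab}
\begin{ruledtabular}
\begin{tabular}{lccc}
Distribution & Earlier work & Moreno \emph{et al.}~\cite{moreno} & This work\\
\hline
Fritz, noisy sources & $0.994$~\cite{chaves} & $0.922$ & $0.879$\\
Fritz, global noise & $0.915$~\cite{fraser} & $0.906$ & $0.848$\\
Mermin, global noise & & $0.89$ & $0.800$\\
Svetlichny, global noise & & $0.92$ & $0.907$
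\end{tabular}
\end{ruledtabular}
\end{table}

\subsection{Multipartite Bell inequalities}

Theorem~\ref{thm:main} is also exact for the tripartite example of Ref.~\cite{chaves}, the Mermin inequality~\cite{mermin}
\begin{equation}
M=\av{A_0B_0C_1}+\av{A_0B_1C_0}+\av{A_1B_0C_0}-\av{A_1B_1C_1}\le2 .
\end{equation}

\begin{prop}\label{prop:mermin}
Every classical distribution with three parties and uniform binary settings satisfies
\begin{equation}
M\le2+2H(X,Y,Z|R).
\end{equation}
The bound is attained for every value of $H(X,Y,Z|R)$ in $[0,1]$.
\end{prop}
\begin{proof}
Apply Theorem~\ref{thm:main} with $L=2$ and $L_*=4$. For equality, take the CHSH model in the proof of Proposition~\ref{prop:tight}. Add a third party who always outputs $+1$ and whose setting is a fair bit $U_z$, included in $R$. The terms of $M$ with $x=s$ again add up to $2$ and the others to $0$, so the same computation applies.
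\end{proof}

Imitating the quantum value $M=4$ thus takes exactly one bit. The bound of Ref.~\cite{chaves} is $1-\frac12\log_23\approx0.208$ bits.

For fair guesses $R_i$, Lemmas~\ref{lem:bell} and~\ref{lem:guess} also give $M\le2+4\sum_i\varepsilon_i$. For the Svetlichny expression $S$~\cite{svetlichny}, which has $L=4$ and $L_*=8$, they give $S\le4+8\sum_i\varepsilon_i$. Mixing the optimal quantum distributions with uniform noise, as in Ref.~\cite{moreno}, yields $\varepsilon_i=(1-v)/2$ and $M=4v$ or $S=4\sqrt2\,v$. These distributions are therefore incompatible with Eq.~\eqref{eq:model} for $v>4/5$ and $v>4/(3+\sqrt2)$, respectively.

\section{Causal networks at arbitrarily low visibility}\label{sec:networks}

The bounds above are useful when $R$ usually predicts the settings. We now show that a small probability of success can be enough, if one records whether a nonlocal game is won in the same round. A game consists of a distribution $q(\bm x)$ of questions and a predicate $V(\bm a,\bm x)\in\{0,1\}$. Its classical value $\omega$ is the largest winning probability of a local behaviour.

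\begin{lemma}\label{lem:game}
Let $R$ take values in the same set as $\bm X$, and let $\mathcal S=\{\bm x:\Pr(R=\bm x)\le2q(\bm x)\}$. Every classical distribution satisfies
\begin{equation}\label{eq:game}
\Pr\bigl(R=\bm X\in\mathcal S,\ V(\bm A,\bm X)=1\bigr)\le\sqrt{2\omega}.
\end{equation}
No condition on the distribution of the settings is needed.
\end{lemma}
\begin{proof}
Fix $\lambda$ and put $w(\bm x)=\sum_{\bm a}V(\bm a,\bm x)\prod_ip(a_i|x_i,\lambda)$, so that $\sum_{\bm x}q(\bm x)w(\bm x)\le\omega$. For $\bm x\in\mathcal S$, consider the probability, given $\lambda$, that $R=\bm X=\bm x$ and the game is won. It is at most $2q(\bm x)$, because $R$ is independent of $\Lambda$. It is also at most $p(\bm x|\lambda)w(\bm x)$, by Eq.~\eqref{eq:factor}. It is therefore at most the geometric mean of these numbers. By the Cauchy-Schwarz inequality,
\[
\sum_{\bm x}\sqrt{p(\bm x|\lambda)}\,\sqrt{2q(\bm x)w(\bm x)}\le\sqrt{2\omega}.
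\]
Averaging over $\lambda$ gives the claim.
\end{proof}

The square root arises much as in the Finner inequality for networks~\cite{finner}. Unlike that inequality, Eq.~\eqref{eq:game} can be violated by quantum sources.

\subsection{The triangle network}

We need two known results. The first is the magic square game~\cite{square1,square2,pseudo}. It has two players with uniform questions in $\{1,2,3\}^2$, and classical value $8/9$. It is won with certainty on two Bell pairs, with each player measuring commuting products of Pauli operators and answering with their values. The second is Raz's parallel repetition theorem~\cite{raz}: if a finite two-player game has classical value below one, there is a $\gamma<1$ such that, for all $k$, the classical probability of winning $k$ independent instances played simultaneously is at most $\gamma^k$. From now on $\gamma$ is this constant for the magic square.

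Define a quantum distribution $Q_k$ in the triangle as follows. The sources $U_x$ and $U_y$ are maximally entangled states of local dimension $3^k$. They are measured in the computational basis, giving uniform settings $X,Y\in\{1,2,3\}^k$ and $R=(X,Y)$. The source $\Lambda$ consists of $2k$ Bell pairs, on which Alice and Bob play $k$ magic square games with questions $X$ and $Y$.

\begin{prop}\label{prop:triangle}
Let $\sqrt{8\gamma^k}<t\le1$. For every distribution $p'$ on the same outcomes, $tQ_k+(1-t)p'$ is nonclassical in the triangle network.
\end{prop}
\begin{proof}
Apply Lemma~\ref{lem:game} to the mixture and the repeated game, for which $q$ is uniform and $\omega\le\gamma^k$. Outside $\mathcal S$ we have $q(\bm x)<\Pr(R=\bm x)/2$, so $q(\mathcal S)\ge1/2$. Under $Q_k$ the settings have distribution $q$, they equal $R$, and the game is always won. For the mixture, the left side of Eq.~\eqref{eq:game} is therefore at least $t/2>\sqrt{2\gamma^k}$.
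\end{proof}

\subsection{Larger cycles}

In the cyclic network with $N$ parties, each pair of neighbours shares an independent source and nobody has an input. Quantum nonclassicality in these networks was obtained in Ref.~\cite{chaves} by closing an entanglement-swapping chain with the party $R$. The same idea extends Proposition~\ref{prop:triangle}.

\begin{thm}\label{thm:cycle}
For every $N\ge3$ and $k\ge1$ there is a quantum distribution $Q_{N,k}$ in the cyclic network with $N$ parties, obtained from maximally entangled states of local dimension at most $4^k$, with the following property. If $\sqrt{8\gamma^k}<t\le1$, then $tQ_{N,k}+(1-t)p'$ has no classical model in that network, for any distribution $p'$.
\end{thm}
\begin{proof}
Start from the construction of $Q_k$ and insert $N-3$ parties between Alice and Bob. Each source along this chain emits $2k$ Bell pairs. Each new party makes a Bell measurement on each of its $2k$ pairs of corresponding qubits and outputs the results. All other measurements are unchanged. This defines $Q_{N,k}$.

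Given the new outputs, Alice and Bob share $2k$ Bell pairs up to a known product of Pauli operators on Bob's side. This operator commutes or anticommutes with each observable that Bob measures. Reversing the sign of his answers in the second case recovers $Q_k$.

Now merge Bob with the new parties, and let the merged party output $Y$ and the corrected answers. This operation maps classical distributions in the cycle to classical distributions in the triangle, since the sources between merged parties become local randomness. It is also linear, so it maps $tQ_{N,k}+(1-t)p'$ to $tQ_k+(1-t)p''$ for some distribution $p''$. Proposition~\ref{prop:triangle} completes the proof.
\end{proof}

\begin{cor}
Fix $N\ge3$ and $v\in(0,1]$, and choose $k$ with $8\gamma^k<v^{2N}$. Replace each source state $\rho_j$ in the construction of $Q_{N,k}$ by $v\rho_j+(1-v)\sigma_j$, where the $\sigma_j$ are arbitrary states. The resulting distribution is nonclassical.
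\end{cor}
\begin{proof}
Expanding the product of the source states shows that it has the form $v^NQ_{N,k}+(1-v^N)p'$.
\end{proof}

For fixed $N$, a dimension polynomial in $1/v$ is thus enough. That high dimension can overcome arbitrarily strong imperfections is familiar from Bell tests with free settings, for instance from Massar's result on detector efficiency~\cite{massar}. Here the noise also affects the sources that certify the freedom of the settings.

This regime lies beyond any bound in terms of $\Theta$ and $p(a,b,x,y)$ alone. In the triangle with white noise and $v\le1/2$, concavity of the entropy gives $\Theta\ge(1-v)H(X,Y)\ge H(X)$. At any such value of $\Theta$, every no-signalling behaviour has a classical model with the same distribution of settings. Indeed, let $\Lambda=(a,x)$, let $Y=U_y$, let Bob sample $b$ from $p(b|a,x,y)$, and let $R$ be a copy of $Y$ that is erased with a suitable probability.

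\section{Discussion}\label{sec:discussion}

We have determined how large a Bell violation a classical network can produce for a given entropy of the settings conditioned on the auxiliary outcome. With uniform settings, the answer for the CHSH, CGLMP and Mermin expressions is the same straight line, from the local bound at zero entropy to the algebraic maximum at one bit. For these inequalities this settles the question, raised in Ref.~\cite{chaves}, of how far the entropic bounds can be improved. The proof relies on the independence of the sources $U_i$ from one another, which is dropped in the linear programs of Ref.~\cite{moreno}.

Some questions remain. We have not found the exact critical visibility of the Fritz distribution. For noisy sources, Propositions~\ref{prop:fritz} and~\ref{prop:model} place it between $0.834$ and $0.879$. Inequalities~\eqref{eq:guess} and~\eqref{eq:parity} ignore the correlations between $R$ and the outcomes $A$ and $B$, and using these may narrow the interval. We also do not know the exact entropic trade-off for strongly correlated settings. Finally, Theorem~\ref{thm:cycle} is a result of principle, since the dimensions supplied by parallel repetition are far too large for experiments. It would be useful to know how low the visibility can be in small dimensions.

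\appendix

\section{Proof of Lemma~\ref{lem:parity}}\label{app:parity}

Each of the guesses $R_1$ and $R_2$ may depend on both $U_x$ and $U_y$. We replace them by fair guesses that each depend on one source, and bound the cost of doing so. By appending independent uniform variables, we may assume that $U_x$ and $U_y$ have no atoms. This changes neither the observed distribution nor $\D$.

\emph{Step 1: the new guesses.} Let $\xi(u_x)=\E[\hat X|u_x]$, and let $m_1\in[-1,1]$ be a median of $\xi(U_x)$. Breaking ties suitably, we can choose $\sigma(u_x)\in\{\pm1\}$ with
\[
\E\,\sigma=0,\qquad \sigma\,(\xi-m_1)=|\xi-m_1| .
\]
Equation~\eqref{eq:model} gives $\E[\hat X|u_x,u_y,r]=\xi(u_x)$. Since $\sigma$ and $\hat R_1$ have mean zero,
\[
\av{\sigma\hat X}=\E|\xi-m_1|\ge\E[\hat R_1(\xi-m_1)]=\av{\hat R_1\hat X}.
\]
Hence $e_1(u_x)\coloneqq\Pr(\hat X\ne\sigma|u_x)$ has mean at most $\varepsilon_1$. Define $\eta(u_y)$, $m_2$, $\tau(u_y)$ and $e_2(u_y)$ in the same way for Bob. The independence of $U_x$ and $U_y$ gives
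\begin{equation}\label{eq:A1}
\E[e_1e_2]\le\varepsilon_1\varepsilon_2 .
\end{equation}

\emph{Step 2: relation to $\D$.} Fix $\lambda$ and let $z$ be a least likely value of $\hat X$ given $\lambda$. The variable $\sigma$ has mean zero and is independent of $\Lambda$, so
\[
\bigl|\E[\sigma\hat X|\lambda]\bigr|=\bigl|\E[\sigma(\hat X+z)|\lambda]\bigr|\le2\Pr(\hat X=z|\lambda)=c_1(\lambda).
\]
The same holds for Bob. Given $\lambda$, the variables $\sigma\hat X$ and $\tau\hat Y$ are independent, and therefore
\begin{equation}\label{eq:A2}
\av{\sigma\tau\hat X\hat Y}\le\E[c_1c_2]=1-\D .
\end{equation}

\emph{Step 3: comparison with $T$.} Put
\[
W(u_x,u_y)=\E[(\hat X-m_1)(\hat Y-m_2)|u_x,u_y].
\]
The variable $\tau$ has mean zero and is independent of $(\sigma,\hat X)$. Likewise $\sigma$ has mean zero and is independent of $(\tau,\hat Y)$. Thus $\av{\sigma\tau\hat X}=\av{\sigma\tau\hat Y}=\av{\sigma\tau}=0$, and
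\begin{equation}\label{eq:A3}
\E[\sigma\tau W]=\av{\sigma\tau\hat X\hat Y}.
\end{equation}
At each $(u_x,u_y)$ we have
\begin{align*}
\sigma\tau W&=|\xi-m_1|\,|\eta-m_2|+\operatorname{Cov}(\sigma\hat X,\tau\hat Y|u_x,u_y)\\
&\ge4\Pr(\hat X\ne\sigma,\hat Y\ne\tau|u_x,u_y)-4e_1e_2\;\ge\;-4e_1e_2 .
\end{align*}
It follows that $|W|\le\sigma\tau W+8e_1e_2$, whichever sign $\sigma\tau W$ has. Equations~\eqref{eq:A1}--\eqref{eq:A3} then give
\[
\E|W|\le1-\D+8\varepsilon_1\varepsilon_2 .
\]
On the other hand $|m_1|,|m_2|\le1$, and $T$ is independent of $(X,Y)$ given $(U_x,U_y)$. Hence
\[
\theta\le\av{T(\hat X-m_1)(\hat Y-m_2)}=\E[TW]\le\E|W| .
\]
The last two displays prove the lemma. \qed

\section{A classical model for noisy sources}\label{app:model}

We prove Proposition~\ref{prop:model}. Let $U_x=R_1$ and $U_y=R_2$ be fair bits, and put
\[
\varepsilon=\frac{1-v}{2},\qquad w_0=(1-\varepsilon)^2,\qquad w_1=\varepsilon^2,\qquad\ell=\frac{v^2}{2(1+v^2)}\le\frac14 .
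\]
These numbers satisfy
\begin{equation}\label{eq:B1}
(1-4\ell)(w_0+w_1)=\frac{1-v^2}{2}=2\varepsilon(1-\varepsilon).
\end{equation}

\emph{Step 1: the error pattern.} The source $\Lambda$ selects one of six strategies, three for each $j\in\{0,1\}$.
\begin{enumerate}
\item With probability $4\ell w_j$, the parties set $x=r_1\oplus j$, $y=r_2\oplus j$ and $a=b=0$. Then $E_1=E_2=j$, and $K=1$ with probability $1/4$.
\item With probability $(1-4\ell)w_j$, they set $x=0$, $y=r_2\oplus j$ and $b=0$. Alice outputs $a=0$ if $r_1=j$. Otherwise she outputs $a=1$ with probability $\ell$ and $a=0$ with probability $1-\ell$. Then $E_1=r_1$ is fair, $E_2=j$ and $K=a$.
\item With probability $(1-4\ell)w_j$, they use strategy~2 with their roles exchanged.
\end{enumerate}
By Eq.~\eqref{eq:B1} the six probabilities add up to one. The event $E_1=E_2=j$ has probability $4\ell w_j+(1-4\ell)w_j=w_j$, and its intersection with $K=1$ has probability $\ell w_j$. Each of the two patterns with $E_1\ne E_2$ has probability $(1-4\ell)(w_0+w_1)/2=\varepsilon(1-\varepsilon)$, and given either of them, $K=1$ with probability $\ell$. Thus $E_1$, $E_2$ and $K$ are independent, with means $\varepsilon$, $\varepsilon$ and $\ell$.

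\emph{Step 2: the winning probability.} By flipping $a$ with a suitable independent probability, Alice can raise the mean of $K$ to any value in $[\ell,1/2]$. The three bits remain independent. The value required by Eq.~\eqref{eq:pv} lies in this interval when $v/\sqrt2\le1-2\ell=1/(1+v^2)$, that is, when $v+v^3\le\sqrt2$.

\emph{Step 3: symmetrization.} We adapt the usual depolarization of CHSH correlations~\cite{masanes}. Let $\Lambda$ carry three further independent fair bits $\alpha,\beta,\delta$. Alice and Bob run the strategy above on $r_1\oplus\alpha$ and $r_2\oplus\beta$, obtaining $(a',x')$ and $(b',y')$. They output
\[
x=x'\oplus\alpha,\qquad y=y'\oplus\beta,\qquad a=a'\oplus\beta x'\oplus\alpha\beta\oplus\delta,\qquad b=b'\oplus\alpha y'\oplus\delta .
\]
Since $a\oplus b\oplus xy=a'\oplus b'\oplus x'y'$, the triple $(E_1,E_2,K)$ equals that of the underlying run. The bits $R_1$, $R_2$ and $\delta$ are jointly uniform and independent of that run. The outcome $A$ is the sum of $\delta$ and a function of $R_1$, $R_2$ and the run. Hence $(R_1,R_2,A)$ is uniform and independent of $(E_1,E_2,K)$, and the distribution is $p_v$. \qed

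\end{document}
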